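# A Faber-Type Theorem for Gaussian-Kernel Critics: No Predetermined Sample Sets on an Interval Make Evidence Maximization Consistent

Claude

*Autonomous unpublished manuscript*

A Gaussian-kernel critic needs a sample set and a choice of hyperparameters, and the latter is usually made by evidence maximization. This paper asks whether some placement of the samples makes that combination converge to the value function. For a critic with one input, exact sample values, and unrestricted length scale, amplitude, and noise variance, the answer is no. On every large set of $n$ points in an interval, a small smooth perturbation of the value function makes the fitted critic exponentially large in $n$ on a fixed fraction of the interval. Hence, for every predetermined sequence of sample sets, the critic diverges along a subsequence for a Baire-generic $C^\infty$ value function. This includes Chebyshev points, on which polynomial interpolation converges. Alternating Bellman backups with evidence maximization can therefore fail at every discount factor. Conversely, a polynomially small floor on the noise-to-signal ratio restores convergence for smooth problems on all polynomially dense sample sets.

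## 1. Introduction

Reinforcement learning in continuous spaces depends on a model of the value function, which adaptive dynamic programming (ADP) calls the critic. Kernel machines are attractive critics because no network structure has to be designed. Xu et al. [1] built such critics on samples chosen offline by approximate linear dependence (ALD) analysis. Rasmussen and Kuss [2] and Deisenroth et al. [3] used Gaussian processes (GPs), whose hyperparameters can be learned by maximizing the evidence.

Chen et al. [4] joined these two lines. They singled out the hyperparameters and the samples as the two choices that determine a kernel critic, and proposed a two-phase iteration that learns sample values and hyperparameters together. They also argued that a sample set chosen without regard to the values is inadequate. Their analysis concerns convergence on a fixed sample set. It leaves open whether the resulting critic approaches the value function as the set grows, and how the set should be chosen.

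The theory of GP regression does not settle this. Teckentrup [5] and Wynne et al. [6] proved convergence with estimated hyperparameters, for kernels of finite smoothness and estimates confined to prescribed sets. For the Gaussian kernel and deterministic data, Xu and Stein [7] and Pramanick and Karvonen [8] studied the estimates themselves. Karvonen and Oates [9] showed that maximum likelihood is ill-posed near constant data, and described its effect on predictions, in terms of the function and the sample set, as an important open problem. They later proved overconfidence and ill-conditioning results for the Gaussian kernel [10].

Approximation theory suggests that good samples should exist. Gaussian interpolation with a prescribed width has a Runge phenomenon on equispaced nodes, which suitable nodes remove [11]. The impossibility theorem of Platte et al. [12] also concerns equispaced nodes. Faber's theorem [13] covers all nodes, but it only gives a continuous function on which polynomial interpolation fails. On Chebyshev nodes, polynomial interpolation converges for every Lipschitz function.

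We prove that evidence maximization has no counterpart of the Chebyshev nodes. On an interval, every predetermined sequence of sample sets fails for some $C^\infty$ function, even when the noise variance is learned too. There are two mechanisms. If the samples do not control polynomials of degree proportional to $n$, the evidence selects a nearly flat kernel and reproduces a huge polynomial. If they do, they must crowd the endpoints. The crowding makes the determinant in the evidence exponentially small, and this pays for fitting oscillations that the interior samples cannot control. Most of the paper is devoted to the second mechanism.

The result is a worst-case statement in exact arithmetic: the function is chosen after the sample sets. Rules that choose samples from observed values are not covered.

## 2. Description of the Problem

### 2.1. The Evidence-Based Critic

Let $I=[-1,1]$, let $X=\{x_1,\dots,x_n\}\subset I$ consist of distinct points, and let $y\in\mathbb R^n$ hold the sample values. The prior covariance is $v_1k_a$, where $k_a(x,x')=e^{-a(x-x')^2/2}$, and the noise variance is $v_0$. Put $\lambda=v_0/v_1$ and $\theta=(a,\lambda)$, with $a>0$ and $\lambda\ge0$. If $K_a$ is the Gram matrix, the critic is

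$$Q_\theta[y]=\sum_i\alpha_ik_a(x_i,\cdot),\qquad \alpha=A_\theta^{-1}y,\qquad A_\theta=K_a+\lambda I_n. \tag{1}$$

The log-evidence, maximized over $v_1$, is $-\frac n2\log(2\pi eJ/n)$, where

$$J(\theta,y)=N(\theta,y)\,G(\theta),\qquad N=y^TA_\theta^{-1}y,\qquad G=(\det A_\theta)^{1/n}. \tag{2}$$

We call $\theta$ *near-optimal* for $y$ if $J(\theta,y)\le2\inf J(\cdot,y)$. Every evidence maximizer is near-optimal. The notion is unchanged when $y$ is rescaled.

### 2.2. The Two-Phase Iteration

The input $x$ may be a scalar state under a fixed policy, or a scalar action. Let $T$ be the Bellman operator. It contracts the supremum norm by the discount factor $\beta$ and has fixed point $Q^*$. We consider the idealized iteration in which backups are exact and each hyperparameter phase is run to completion:

$$y_t=(TQ_t)(X),\qquad \theta_t\text{ near-optimal for }y_t,\qquad Q_{t+1}=Q_{\theta_t}[y_t]. \tag{3}$$

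The problem is to find sample sets on which (1) and (3) become accurate for all smooth problems as $n\to\infty$.

### 2.3. Notation and Classical Tools

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_\infty$ for the supremum norm on $I$. The reproducing kernel Hilbert space $\mathcal H_a$ of $k_a$ is a Fock space [14]. It consists of the entire functions with

$$\|f\|_a^2=\frac a\pi\int_{\mathbb C}|f(z)|^2e^{-2a(\operatorname{Im}z)^2}\,dA(z)<\infty. \tag{4}$$

For real $x$ and entire $g$,

$$|f(z)|\le\|f\|_ae^{a(\operatorname{Im}z)^2},\qquad |f^{(j)}(x)|\le C_ja^{j/2}\|f\|_a, \tag{5}$$

$$\|g\,k_a(x,\cdot)\|_a^2\le2\sup_z|g(x+z)|^2e^{-a|z|^2/2}. \tag{6}$$

For $m=Q_\theta[y]$ we have $y-m(X)=\lambda\alpha$ and $N=\|m\|_a^2+\lambda|\alpha|^2$. Also $G\ge\max\{\lambda,G(a,0)\}$. Thus

$$\|m\|_\infty^2\le\|m\|_a^2\le N,\qquad |m(X)-y|^2\le J,\qquad N\ge\frac{|y|^2}{n+\lambda}. \tag{7}$$

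With $\xi$ standard normal,

$$\mathbf c^TK_a\mathbf c=E|P(\xi)|^2,\qquad P(\xi)=\sum_l\mathbf c_le^{i\sqrt a\,x_l\xi}. \tag{8}$$

Suppose $\mathbf c$ is supported on samples in an interval of radius $\rho$ and annihilates polynomials of degree below $j$. Taylor's formula in (8), with $E\xi^{2j}\le2^jj!$, gives

$$\mathbf c^TK_a\mathbf c\le n|\mathbf c|^2(2ea\rho^2/j)^j. \tag{9}$$

We also use the following classical results.

* **Turán–Nazarov inequality** [15]. If $P$ is a sum of $n$ exponentials with purely imaginary exponents and $E'$ is a measurable subset of an interval $I'$, then $\sup_{I'}|P|\le(C|I'|/|E'|)^{n-1}\sup_{E'}|P|$.
* **Remez inequality** [16]. If a polynomial of degree $j$ is bounded by 1 outside a subset of $I$ of measure $\mu\le1$, it is bounded by $e^{5j\sqrt\mu}$ on $I$.
* **Two-constants theorem.** Let $h$ be analytic on $|z-x|\le\rho$, with $x$ real. If $\log|h|\le B_1$ on the disc and $\log|h|\le B_0\le B_1$ on its real diameter, then $\log|h(z)|\le B_0+2(B_1-B_0)|z-x|/\rho$.
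* **Arcsine law** [17]. Interpolation nodes in $I$ whose Lebesgue constants grow subexponentially have limiting density $1/(\pi\sqrt{1-x^2})$.

## 3. Instability on Arbitrary Sample Sets

We begin with a proposition about a fixed sample set. It rests on the known flat-limit asymptotics of kernel matrices [18]. Let $D(y)$ be the divided difference of order $n-1$ of the data.

**Proposition 1.** *Fix $X$ with $n\ge2$.*

*(i) There is a constant $C_X$ such that, for all $\theta$, $y$, and $h\in\mathbb R^n$,*

$$D(y)^2\le C_XJ(\theta,y),\qquad D(y)^2N(\theta,h)\le C_X|h|^2N(\theta,y),\qquad \|Q_\theta[h]\|_\infty\le C_X|h|.$$

*In particular, near-optimal hyperparameters exist when $D(y)\ne0$.*

*(ii) Let $p\ne0$ be a polynomial of degree below $(n-1)/2$. If $y_l\to p(X)$ and $\theta_l$ is near-optimal for $y_l$, then $Q_{\theta_l}[y_l]\to p$ uniformly on $I$.*

*Proof.* Constants here depend on $X$. Let the rows of $V$ be the divided differences on $x_1,\dots,x_{j+1}$, for $0\le j<n$. By (8), as $a\to0$ the matrix with entries $a^{-(j+l)/2}(VK_aV^T)_{jl}$ tends to the Gram matrix of the variables $(i\xi)^j/j!$, which is positive definite. So for $a\le1$, $VK_aV^T$ lies between constant multiples of $\operatorname{diag}(a^j)$. Hence

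$$\mu_{\min}(K_a)\asymp a^{n-1},\qquad G(a,0)\asymp a^{(n-1)/2},\qquad N((a,0),p(X))=O(a^{-\deg p}). \tag{10}$$

For $a\ge1$ the smallest eigenvalue $\mu_{\min}(K_a)$ is bounded below, since $K_a\to I_n$.

The last row $\mathbf c$ of $V$ therefore satisfies $\mathbf c^TA_\theta\mathbf c\le C\mu_{\min}(A_\theta)$ for every $\theta$. Cauchy–Schwarz gives $D(y)^2\le C\mu_{\min}(A_\theta)N(\theta,y)$, and the first two bounds in (i) follow.

By (5), any $m\in\mathcal H_a$ is within $Ca^{n/2}\|m\|_a$ of its Lagrange interpolant on $X$. For $m=Q_\theta[h]$ we have $|m(X)|\le|h|$ and $\|m\|_a^2\le|h|^2/\mu_{\min}(K_a)$. This gives the third bound for $a\le1$, and (7) gives it for $a\ge1$.

In (ii), (10) shows that $\inf J(\cdot,p(X))=0$, so $J(\theta_l,y_l)\to0$. By (7), $\lambda_l\to0$, $a_l\to0$, and $m_l(X)\to p(X)$, where $m_l=Q_{\theta_l}[y_l]$. Finally, $a_l^n\|m_l\|_{a_l}^2\le a_l^nJ/G(a_l,0)\to0$. Thus $m_l$ and its Lagrange interpolant have the same limit $p$. ∎

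The main result is the following.

**Theorem 2.** *For every integer $s\ge0$ there is $c_s>0$ with the following property. Let $f_0\in C^s(I)$ and $\delta>0$. For all $n\ge n_0(f_0,s,\delta)$ and every set $X\subset I$ of $n$ points, the ball $\|f-f_0\|_{C^s}<\delta$ contains a nonempty open set $U$ such that, for every $f\in U$ and every constant $|b|\le e^{c_sn}$:*

*(1) near-optimal hyperparameters exist for $y=f(X)+b\mathbf 1$;*

*(2) each of them gives $|Q_\theta[y]|>e^{c_sn}$ on a subset of $I$ of measure at least $c_s$.*

The constant $b$ is needed only for the iteration (3). To prove the theorem, put $\kappa=1/(4s+4)$ and

$$\Lambda(X)=\max\{\|p\|_\infty:\ \deg p<\lfloor\kappa n\rfloor,\ |p(X)|_\infty\le1\}.$$

Sections 3.1–3.3 treat a sequence of sample sets with

$$n\to\infty,\qquad\log\Lambda(X)=o(n). \tag{11}$$

Section 3.4 removes this assumption. The constants $c,C>0$ depend only on $\kappa$. We fix $M$ large in terms of $\kappa$ and then take $n$ large. The constants $C_M$ may also depend on $M$. No separation of the samples is assumed.

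### 3.1. Locating the Hyperparameters

The use of Turán's inequality with a Gaussian weight in the next lemma follows [19].

**Lemma 3.** *For any $n$ distinct real points and any $a>0$,*

$$-\tfrac12K_a\preceq a\,\partial_aK_a\preceq CnK_a,\qquad \mathbf 1^TK_a^{-1}\mathbf 1\le Cn.$$

*Consequently $(a/a')^{1/2}K_a\preceq K_{a'}\preceq(a'/a)^{Cn}K_a$ for $a\le a'$.*

*Proof.* Normalize $E|P|^2=1$ in (8). Differentiating the density of $\sqrt a\,\xi$ gives

$$\mathbf c^T(a\,\partial_aK_a)\mathbf c=\tfrac12E\,(\xi^2-1)|P|^2.$$

We have $|P|\le2e^{n/4}$ on at least half of $[-\sqrt n,\sqrt n]$. By the Turán–Nazarov inequality, $|P(\xi)|\le(C|\xi|/\sqrt n)^n$ for $|\xi|\ge\sqrt n$. Thus $|P|^2\le e^{\xi^2/4}$ for $|\xi|\ge C'\sqrt n$, and $E\xi^2|P|^2\le Cn$.

For the second bound, the squared moduli of an $L^2[-1,1]$-orthonormal basis of the sums $P$ add up to at most $n/2$ at some point of $[-1,1]$. The space of these sums is translation invariant, so $|P(0)|^2\le\frac n2\int_{-2}^2|P|^2\le CnE|P|^2$. Since $P(0)=\mathbf c^T\mathbf 1$, the bound follows. ∎

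Choose $F\subset X$ with $\lfloor\kappa n\rfloor$ points and largest Vandermonde determinant in absolute value. By Cramer's rule its Lagrange polynomials $\ell_i$ are bounded by 1 on $X$, hence by $\Lambda$ on $I$. Under (11), $F$ therefore obeys the arcsine law. Bernstein's bound $|p(z)|\le\|p\|_\infty|z+\sqrt{z^2-1}|^{\deg p}$ gives, for $x_i\in F$,

$$\log|\ell_i(x_i+z)|\le o(n)+Cn\min\Big\{|z|^{1/2},\ \frac{|z|}{\sqrt{1-|x_i|}}\Big\}. \tag{12}$$

Set

$$a_0=M^{24}n,\qquad K_0=K_{a_0},\qquad G_0=G(a_0,0),\qquad \Theta=\{(a,\lambda):M^3\le a/n\le M^{27},\ \lambda\ge0\}.$$

Call $\theta$ *competitive* for $y$ if $J(\theta,y)\le G_0\exp(M^{-18}n)$.

**Lemma 4.** *Under (11), $G_0\le\exp(-cM^{-16}n)$. If $y$ is Gaussian with any mean and covariance $K_0$, then with probability at least $3/4$ both of the following hold:*

*(a) $|y+b\mathbf 1|^2\ge\exp(-M^{-23}n)$ for all real $b$;*

*(b) every $\theta$ competitive for $y$ lies in $\Theta$.*

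*Proof.* Let $a=un$ with $u\ge1$ fixed. If $\mathbf c$ is supported on $F$, the reproducing property gives $\mathbf c_i^2\le\|\ell_ik_a(x_i,\cdot)\|_a^2\,\mathbf c^TK_a\mathbf c$. By (6) and (12),

$$\frac{\mathbf c^TK_a\mathbf c}{|\mathbf c|^2}\ge\begin{cases}e^{-Cu^{-1/3}n},&\operatorname{supp}\mathbf c\subset F,\\ e^{-Cn/u},&\operatorname{supp}\mathbf c\subset F\cap[-\frac12,\frac12].\end{cases} \tag{13}$$

*The determinant.* Take $\rho=c'M^{-16}$. The interval $[1-\rho,1]$ contains at least $2j$ points of $F$, where $j=\lfloor cn\sqrt\rho\rfloor$. For a small constant $c'$ we have $2ea_0\rho^2/j\le1/e$. By (9), $\mathbf c^TK_0\mathbf c\le ne^{-j}|\mathbf c|^2$ on a $j$-dimensional space of vectors supported on $F$.

Put $a_+=M^{27}n$. Since $j\asymp M^{-8}n$, (13) shows that at least $j$ eigenvalues of $K_{a_+}^{-1}K_0$ are at most $e^{-j/2}$. All of them are at most $M^{3/2}$, by Lemma 3. Hence

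$$G_0\le e^{-cM^{-16}n}G(a_+,0)\le e^{-cM^{-16}n}. \tag{14}$$

*The random event.* The interval $[-M^{-4},M^{-4}]$ contains more than $j_1=\lfloor cM^{-4}n\rfloor$ points of $F$. Choose a unit vector $\mathbf e_*$ supported on them that annihilates polynomials of degree below $j_1$. For $a\le M^3n$ put $\tau=M^4n/a\ge M$. By (9) and (13),

$$\mathbf e_*^TK_a\mathbf e_*\le n(C/\tau)^{j_1}\le\tau^{-j_1/2},\qquad \mathbf e_*^TK_0\mathbf e_*\ge e^{-CM^{-24}n}. \tag{15}$$

For integers $l\ge0$ let $a^{(l)}=M^3ne^{-l/n}$ and $T_l=(20n(l+1)^2)^2$, and fix an orthonormal eigenbasis of $K_{a^{(l)}}$. A Gaussian variable with standard deviation $\sigma$ lies in $[-\epsilon\sigma,\epsilon\sigma]$ with probability at most $\epsilon$. By a union bound, with probability at least $3/4$,

$$(\mathbf e^Ty)^2\ge\mathbf e^TK_0\mathbf e/T_l \tag{16}$$

for every $l$, whenever $\mathbf e$ is $\mathbf e_*$ or belongs to the $l$th basis. Assume this event. Then $(\mathbf e_*^Ty)^2\ge e^{-M^{-23}n}$. Since $\mathbf e_*^T\mathbf 1=0$, (a) follows.

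*Large $a$.* For $a>a_+$, $K_a$ is the entrywise product of $K_{a_+}$ and $K_{a-a_+}$. Oppenheim's determinant inequality gives $G(a,0)\ge G(a_+,0)$. By (7),

$$J\ge|y|^2\,\frac{\max\{\lambda,G(a_+,0)\}}{n+\lambda}\ge\frac{|y|^2G(a_+,0)}{n+1}.$$

By (a) and (14), $\theta$ is not competitive.

*Small $a$.* First let $a=a^{(l)}$. If $\lambda\ge\tau^{-j_1/2}$, Cauchy–Schwarz and (15) give $N\ge(\mathbf e_*^Ty)^2/(2\lambda)$. Hence

$$J\ge\tfrac12e^{-M^{-23}n}\ge G_0e^{cM^{-16}n}.$$

If $\lambda<\tau^{-j_1/2}$, let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $A_\theta^{-1}K_0$. By (15), $\mu_1\ge\tau^{j_1/3}$. Apply Lemma 3 to any $j_2=\lfloor M^{-5}n\rfloor$ samples. Since $a_0/a\le\tau^{21}$, at least $j_2$ of the $\mu_i$ are at most $\tau^{Cj_2}\le\tau^{j_1/6}$. Therefore

$$G_0/G=\Big(\prod_i\mu_i\Big)^{1/n}\le\mu_1\tau^{-j_1j_2/(6n)}.$$

The $l$th basis diagonalizes $A_\theta$ for every $\lambda$, so (16) gives $N\ge\operatorname{tr}(A_\theta^{-1}K_0)/T_l\ge\mu_1/T_l$. Since $l+1\le n\log\tau$,

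$$J\ge G_0\,\tau^{cM^{-9}n}/T_l\ge G_0e^{cM^{-9}n},$$

uniformly in $l$. For $a^{(l+1)}<a<a^{(l)}$, Lemma 3 shows that $J$ is within a constant factor of its value at $a^{(l)}$. So no $\theta$ with $a\le M^3n$ is competitive. ∎

### 3.2. Amplification of Localized Data

We need functions that vanish at prescribed samples. Call $x_0\in I$ *$B$-sparse* if every interval $[x_0-\rho,x_0+\rho]$ contains at most $Bn\rho$ samples. By the Vitali covering lemma, the points that are not $B$-sparse have measure at most $6/B$.

Let $x_0$ be $B$-sparse with $1\le B\le7M^2$. Let $Z\subset X$ and $a\le M^{27}n$. Put $\rho_0=M^{-50}$ and $d_i=\max\{|x_i-x_0|,\rho_0\}$, and define

$$\phi(z)=k_a(x_0,z)\prod_{x_i\in Z}\sin\frac{\pi(z-x_i)}{2d_i}. \tag{17}$$

This function vanishes on $Z$. The product is bounded by $e^{W|\operatorname{Im}z|}$, where $W=\sum\pi/(2d_i)\le CBn\log M$ by sparseness. By (6),

$$\|\phi\|_a^2\le2e^{2W^2/a}. \tag{18}$$

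If $|z-x_0|\le\rho_0/4$, and $|z-x_i|\ge|x_0-x_i|/5$ for all $x_i\in Z$, then

$$|\phi(z)|\ge\exp(-M^{-46}n). \tag{19}$$

Indeed, a factor with $|x_i-x_0|\ge\rho_0$ has modulus $|\cos(\pi(z-x_0)/(2d_i))|\ge e^{-\rho_0/d_i}$. There are at most $Bn\rho_0$ other factors. Each has modulus at least $c|x_i-x_0|/\rho_0$, and sparseness gives $\sum\log(\rho_0/|x_i-x_0|)\le Bn\rho_0$ over them. The Gaussian factor has modulus at least $e^{-a\rho_0^2}$.

From now on put $\gamma=M^{-40}$.

**Lemma 5.** *Under (11), there is $\varepsilon=\varepsilon(M)>0$ such that the following holds for large $n$. Let $|v|_\infty=1$, with $v$ supported on a set $S$ of at most $\varepsilon n$ samples in $[1-4M^{-2},1-M^{-2}]$. Let $\theta\in\Theta$ and $m=Q_\theta[v]$. If $|m(X)-v|_\infty\le\exp(-M^{-17}n)$, then $\|m\|_\infty>e^{\gamma n}$.*

*Proof.* Suppose $\|m\|_\infty\le e^{\gamma n}$. Write $a=un$ and put

$$\rho=\sqrt M/u,\qquad H=a\rho^2=Mn/u,\qquad\sigma=M^{-30}.$$

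Then $M^3\sigma\le\rho\le M^{-5/2}$ and $H\ge M^{-26}n$.

*Step 1: $\|m\|_a>e^H$.* Suppose not, and choose $x_*\in S$ at which $|v|=1$. By (5), $\log|m|\le2H$ on $|z-x_*|\le\rho$. The two-constants theorem gives

$$\log|m(z)|\le\gamma n+16\sqrt M\sigma n\qquad\text{for }|z-x_*|=4\sigma.$$

Let $Y=(F\setminus S)\cap[x_*-\sigma,x_*+\sigma]$. By the arcsine law, $|Y|\ge cM\sigma n$ if $\varepsilon$ is small. Let $p$ be the Lagrange interpolant of $m$ on $Y$. Hermite's remainder formula on the circle above gives

$$|m(x_*)-p(x_*)|\le3^{-|Y|}\exp(\gamma n+16\sqrt M\sigma n)\to0.$$

At $x_*$, the Lagrange basis polynomial of $Y$ belonging to $x_i$ has modulus at most

$$\prod_{x_l\in F\setminus\{x_i\}}\max\Big\{1,\frac{2\sigma}{|x_i-x_l|}\Big\}\le\max_{|z|=2\sigma}|\ell_i(x_i+z)|\le e^{CM\sigma n},$$

by Jensen's formula and (12). Since $|m|\le\exp(-M^{-17}n)$ on $Y$, we get $p(x_*)\to0$. This contradicts $|m(x_*)|\ge1/2$.

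*Step 2: the normalized critic is small near the interval.* Let $h=m/\|m\|_a$, $\Sigma=[-\frac34,1-M^{-2}]$, and $\Omega=\{z:\operatorname{dist}(z,\Sigma)<\sigma\}$. By Step 1, $\log|h|\le-0.9H$ on $I$. By (5), $\log|h|\le H$ on discs of radius $\rho$ centered on $\Sigma$. The two-constants theorem gives

$$|h|\le e^{-0.8H}\quad\text{on }\Omega. \tag{20}$$

*Step 3: a much larger function vanishes at all samples.* Choose a 7-sparse point $x_0\in[-\frac12,\frac12]$. Let $\tilde x$ be the nearest multiple of $\rho_0/16$, let $\zeta=\tilde x+i\rho_0/8$, and let $\Delta$ be the closed disc of radius $\rho_0/16$ about $\zeta$. Write $\Delta^*$ for its reflection in the real axis. Both discs lie in $\Omega$.

Take (17) with $Z=X$ and rescale it so that $\|\phi\|_a=1$. Estimate (19) applies on both discs, and $W^2/a\le Cn(\log M)^2/u\le0.01H$. Thus

$$\phi(X)=0,\qquad|\phi|\ge e^{-0.1H}\quad\text{on }\Delta\cup\Delta^*. \tag{21}$$

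*Step 4: a nonnegative multiplier.* Let $\Omega'=\{z:\operatorname{dist}(z,\Sigma)\le\rho_0/32\}$. There is a real rational function $\chi$, with poles only at $\zeta$ and $\bar\zeta$, such that

$$|\chi|\ge1\text{ on }\Omega',\qquad|\chi(z)|\le\frac1{2(1+|z|)}\text{ outside }\Omega.$$

To construct it, note that $\Omega\setminus\Omega'$ is connected and contains $\zeta$. By Runge's theorem on the sphere, a rational function with its only pole at $\zeta$ approximates 10 on $\Omega'$ and 0 outside $\Omega$ as closely as we wish. Average it with its reflection and divide by $(z-\zeta)(z-\bar\zeta)$. For fixed $M$ there are finitely many possible $\zeta$, so all bounds on $\chi$ depend only on $M$.

Put $k=|S|$, and let $L$ be the polynomial of degree below $k$ interpolating $\chi^{-j}$ on $S$. Cauchy's formula on $\partial\Omega'$ bounds its divided differences by $C_M^k$, whatever $j$ is. So $|L(z)|\le(C_M(1+|z|))^k$. Take $j=C_M'k$ so large that $|\chi^jL|\le1/5$ outside $\Omega$, and set $R=(1-\chi^jL)^2$. Then

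$$R=0\text{ on }S,\qquad R\ge0\text{ on }\mathbb R,\qquad|R-1|\le\tfrac12\text{ outside }\Omega. \tag{22}$$

At points of $\Omega$ at distance at least $\rho_0/32$ from the poles, $|R|\le e^{C_Mk}$. Choose $\varepsilon$ so that this is at most $e^{0.1H}$.

*Step 5: the contradiction.* Let $\Pi$ be the sum of the principal parts of $hR/\phi$ at $\zeta$ and $\bar\zeta$. Then

$$g=hR-\phi\Pi$$

is entire and equals $hR$ on $X$. On the circles of radius $\rho_0/32$ about the poles, (20) and (21) give $|hR/\phi|\le e^{-0.6H}$. By Cauchy's formula, $|\Pi|\le2e^{-0.6H}$ outside the interiors of $\Delta$ and $\Delta^*$.

Since $|\phi|\le e^{a\sigma^2}$ on $\Omega$, we obtain $|g|\le e^{-0.5H}$ on $\Omega$, using the maximum principle inside the two discs. Outside $\Omega$,

$$|g-h|\le\tfrac12|h|+2e^{-0.6H}|\phi|.$$

By (4), $g\in\mathcal H_a$ and $\|g-h\|_a\le\frac12+o(1)$. Hence $\langle g,m\rangle_a>0$.

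On the other hand, $m(x_i)=-\lambda\alpha_i$ for $x_i\notin S$. The reproducing property and (22) give

$$\langle g,m\rangle_a=\sum_i\alpha_ih(x_i)R(x_i)=-\frac{\lambda}{\|m\|_a}\sum_{x_i\notin S}\alpha_i^2R(x_i)\le0,$$

a contradiction. ∎

### 3.3. Combining the Two Perturbations

Lemma 4 uses random data and Lemma 5 uses localized data. We add the two, and rule out cancellation between them by counting.

**Lemma 6.** *There is a set of at most $e^{C_Mn}$ points of $\Theta$ such that every $\theta\in\Theta$ has a representative $\theta'$ in the set satisfying*

$$\|Q_\theta[y]-Q_{\theta'}[y]\|_\infty\le e^{-n}\qquad\text{whenever }y^TK_0^{-1}y\le e^n.$$

*Proof.* By Lemma 3, $N(\theta,y)\le y^TK_a^{-1}y\le e^{C_Mn}$ on $\Theta$. Fix $x\notin X$, let $K^+$ be the Gram matrix of $X\cup\{x\}$, and put $\mathbf c_1=(-A_\theta^{-1}k_a(X,x),1)$ and $\mathbf c_2=(\alpha,0)$. Then

$$\partial_aQ_\theta[y](x)=\mathbf c_1^T(\partial_aK^+)\mathbf c_2,\qquad\mathbf c_1^TK^+\mathbf c_1\le1,\qquad\mathbf c_2^TK^+\mathbf c_2\le N.$$

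By Lemma 3, the critic is $e^{C_Mn}$-Lipschitz in $\log a$.

Now fix $a$, and let $\mu_i$ be the eigenvalues of $K_a$. Then $Q_\theta[y]=\sum_i\frac{\mu_i}{\mu_i+\lambda}m_i$, where the $m_i$ are orthogonal in $\mathcal H_a$, do not depend on $\lambda$, and satisfy $\sum\|m_i\|_a^2=y^TK_a^{-1}y$. All the coefficients decrease with $\lambda$. So the critic is $e^{C_Mn}$-Lipschitz in their sum, which lies in $(0,n]$. Discretize $\log a$ first, and then this sum. ∎

**Lemma 7.** *Assume (11), and let $f_0$, which may depend on $n$, have norm at most $n$ in $\mathcal H_1$. For large $n$, the conclusion of Theorem 2 holds with $\delta=1/n$ and with a constant $c_*>0$, depending only on $\kappa$, in place of $c_s$.*

*Proof.* Choose a $7M^2$-sparse point $x_0\in[1-3M^{-2},1-2M^{-2}]$. Put

$$\varepsilon'=\min\{\varepsilon/(14M^2),\rho_0/4\},\qquad S=X\cap[x_0-2\varepsilon',x_0+2\varepsilon'].$$

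Then $|S|\le\varepsilon n$. Let $\phi$ be (17) with $a=a_0$ and $Z=X\setminus S$. Estimate (19) holds on $[x_0-\varepsilon',x_0+\varepsilon']$.

Fix an integer $d>8C_M/\gamma$, with $C_M$ from Lemma 6. Let $\mathcal P$ consist of the polynomials of degree below $d$ with coefficients in $e^{-\gamma n/4}\mathbb Z\cap[0,1]$. It has at least $e^{d\gamma n/4}$ members. Since $W\le CM^2n\log M$, (6) gives $\|\phi q\|_{a_0}^2\le\exp(M^{-19}n)$ for $q\in\mathcal P$. Cauchy's estimates on discs of radius $1/n$ give $\|\phi q\|_{C^s}=O(n^s)$.

Let $w$ be centered Gaussian with covariance $K_0$, and put $\psi=Q_{(a_0,0)}[w]$. Define

$$f_q=f_0+e^{-\gamma n/8}(\phi q+\psi),\qquad y_q=e^{\gamma n/8}f_q(X).$$

We have $\|\psi\|_{a_0}^2=w^TK_0^{-1}w\le4n$ with probability at least $3/4$. By averaging over $q$, we can fix such a $w$ so that at least half of the $y_q$ satisfy (a) and (b) of Lemma 4, and all have $D(y_q)\ne0$. Call those $q$ *good*. By (5), $\|f_q-f_0\|_{C^s}<1/n$. By Lemma 3,

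$$(y_q+b\mathbf 1)^TK_0^{-1}(y_q+b\mathbf 1)\le\exp(2M^{-19}n)\qquad\text{for }|b|\le e^{\gamma n/4}. \tag{23}$$

We claim that, for some good $q$,

$$\|Q_\theta[y_q]\|_\infty>e^{\gamma n/2}\quad\text{for every }\theta\text{ competitive for }y_q. \tag{24}$$

Otherwise each good $q$ has a competitive $\theta_q\in\Theta$ violating (24). By (7) and (14), its critic fits $y_q$ within $\exp(-cM^{-16}n)$. By the choice of $d$, two different good polynomials $q,q'$ share a representative $\theta'$ from Lemma 6.

The vector $v=y_q-y_{q'}$ consists of the samples of $\phi\,(q-q')$, so it is supported on $S$. Since $F$ becomes dense in $[x_0-\varepsilon',x_0+\varepsilon']$ and $d$ is fixed, (19) gives $|v|_\infty\ge e^{-\gamma n/3}$. By linearity, $Q_{\theta'}[v]$ is bounded by $3e^{\gamma n/2}$ and fits $v$ within $4\exp(-cM^{-16}n)$. After division by $|v|_\infty$, this contradicts Lemma 5. So (24) holds.

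Fix this $q$. Let $|b|\le e^{\gamma n/4}$ and $y=y_q+b\mathbf 1$, and suppose $J(\theta,y)\le3\inf J(\cdot,y)$. Lemma 3, (7), and Lemma 4(a) give

$$N(\theta,\mathbf 1)\le\frac{Cn}{1+\lambda}\le Cn^2e^{M^{-23}n}N(\theta,y).$$

Together with (23), this yields $J(\theta,y_q)\le G_0\exp(3M^{-19}n)$. Thus $\theta$ is competitive for $y_q$. It lies in $\Theta$, and

$$\|Q_\theta[y]\|_\infty\ge e^{\gamma n/2}-C\sqrt n\,e^{\gamma n/4}.$$

Rescale by $e^{-\gamma n/8}$. For the data $f_q(X)+b\mathbf 1$ with $|b|\le e^{\gamma n/8}$, every $\theta$ with $J\le3\inf J$ gives a critic $m$ with $\|m\|_\infty\ge e^{\gamma n/3}$.

By (23), Lemma 3, and (5), $|m|\le e^{C_Mn}$ on $|z|\le2$. So a Taylor polynomial of degree at most $C_Mn$ approximates $m$ within 1 on $I$. By the Remez inequality, $|m|\ge e^{\gamma n/4}$ on a set whose measure is bounded below in terms of $M$.

Finally, $D$ is unchanged by adding constants. By Proposition 1(i), a sufficiently small change of $f_q$ changes $J$ by a factor in $[0.9,1.1]$ and the critic by at most 1, uniformly in $\theta$ and $b$. A near-optimal $\theta$ for the changed data then satisfies $J\le3\inf J$ for the original data. This gives the open set $U$. ∎

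### 3.4. Proof of Theorem 2

There is $c_0>0$ such that the conclusion of Lemma 7 holds for all large $n$ whenever $\Lambda(X)\le e^{c_0n}$. Otherwise we could extract a sequence of counterexamples satisfying (11). Polynomials times $e^{-x^2/2}$ belong to $\mathcal H_1$ and are dense in $C^s(I)$. Replacing $f_0$ by such a function within $\delta/2$ proves the theorem for these sample sets.

Now suppose $\Lambda(X)>e^{c_0n}$, and put $\eta=e^{-c_0n}$. There is a polynomial $p$ of degree below $\kappa n$ with $\|p\|_\infty=1$ and $|p(X)|_\infty\le\eta$. Fix a polynomial $p_0$ within $\delta/2$ of $f_0$ in $C^s$. Fix also a compactly supported smooth $\Psi$ with $\Psi(t)=t^{s+1}$ on $[-1,1]$. Define

$$f=p_0+\eta^{s+1/2}\Psi(p/\eta),\qquad P=p_0+\eta^{-1/2}p^{s+1}.$$

Markov's inequality $\|p^{(j)}\|_\infty\le n^{2j}$ gives $\|f-p_0\|_{C^s}\le C\eta^{1/2}n^{2s}\to0$. Moreover, $f(X)=P(X)$ and $\deg P\le n/4$ for large $n$.

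For $|b|\le\eta^{-1/4}$ we have $\|P+b\|_\infty\ge\eta^{-1/2}/2$. By the Remez inequality, $|P+b|\ge2\eta^{-1/4}$ on a set whose measure is bounded below in terms of $c_0$.

Apply Proposition 1(ii), using compactness of the range of $b$. For all $y$ close enough to $f(X)$, every near-optimal critic for $y+b\mathbf 1$ is within 1 of $P+b$. Near-optimal hyperparameters exist when $D(y)\ne0$. The functions near $f$ whose samples satisfy $D\ne0$ form the required open set. Taking the smaller of the constants from the two cases completes the proof. ∎

*Remark 8.* For Chebyshev samples, (11) holds. The failure then occurs at a length scale $a^{-1/2}\asymp n^{-1/2}$, so it is not a flat-limit effect. A fixed upper bound on the length scale does not remove it.

*Remark 9.* Every upper bound on $\inf J$ above was obtained at $\lambda=0$. The same proof therefore applies to the interpolating model, in which $v_0=0$ is imposed.

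## 4. Consequences and Discussion

### 4.1. Divergence for a Fixed Problem

In Theorem 2 the function depends on $n$. The classical condensation of singularities produces one function for a whole sequence of sample sets. Recall that a *residual* set contains a countable intersection of dense open sets. In $C^s(I)$ and $C^\infty(I)$, such a set is dense.

**Theorem 10.** *Fix any sequence of sample sets in $I$ whose sizes $n$ tend to infinity.*

*(i) For $f$ in a residual subset of $C^s(I)$, conclusions (1) and (2) of Theorem 2 hold for infinitely many of the sets.*

*(ii) For $f$ in a residual subset of $C^\infty(I)$, the following holds for infinitely many of the sets. For every $|b|\le e^{\sqrt n}$, near-optimal hyperparameters exist for $y=f(X)+b\mathbf 1$, and each gives*

$$\frac12\int_I|Q_\theta[y]|\,dx>e^{\sqrt n}.$$

*(iii) Take such an $f$ as the reward of a plant whose state is reset uniformly at each step, so that $TQ=f+\frac\beta2\int_IQ$. For every $\beta\in(0,1)$, on those infinitely many sets, the iteration (3) satisfies*

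$$\max\{\|Q_t\|_\infty,\|Q_{t+1}\|_\infty\}>e^{\sqrt n}$$

*at every step at which it is defined. In particular, every equilibrium has norm above $e^{\sqrt n}$, although $Q^*$ is $f$ plus a constant.*

*Proof.* Let $O_l$ be the interior of the set of functions having the stated property on the $l$th sample set. In $C^s$, Theorem 2 shows that $\bigcup_{l\ge j}O_l$ is dense for every $j$. Intersecting over $j$ proves (i).

Every nonempty open subset of $C^\infty$ contains all the smooth functions in some $C^s$ ball. Smooth functions are dense in $C^s$, and $c_se^{c_sn}>2e^{\sqrt n}$ for large $n$. The same argument therefore proves (ii).

For (iii), if $\|Q_t\|_\infty\le e^{\sqrt n}$, then $y_t=f(X)+b\mathbf 1$ with $|b|\le e^{\sqrt n}$, and (ii) applies. ∎

*Remark 11.* The theorem covers each sequence of sets produced without reference to the values, including ALD selection with fixed kernel parameters from given inputs. This gives a precise form to the objection to offline selection in [4]. By part (ii) with $b=0$, the failure persists when the true sample values are supplied, so better value learning cannot repair it.

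*Remark 12.* For the interpolating model, divergence extends to all product sample sets in any dimension $d$, with one length scale per coordinate, provided the size of the first factor tends to infinity. Take the value function $f(x_1)e^{x_2+\dots+x_d}$, with $f$ from part (ii) and Remark 9. Both $J$ and the critic factor over the coordinates. Each factor of $J$ has positive infimum, so the first length scale is near-optimal for $f$. The other factors of the critic interpolate $e^{x_j}$. Hence the uniform error is unbounded.

### 4.2. A Floor on the Noise Ratio

Although no placement of the samples gives convergence, a restriction on the hyperparameters does.

**Theorem 13.** *Let $\nu,\mu,\epsilon>0$. Restrict the evidence to $\lambda\ge n^{-\nu}$, and suppose every point of $I$ is within $n^{-\mu}$ of a sample. There are $s$ and $n_0$, depending only on $\nu,\mu,\epsilon$, such that for $n\ge n_0$, every $f\in C^s(I)$, and every $\theta$ near-optimal for $f(X)$ in the restricted range,*

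$$\|Q_\theta[f(X)]-f\|_\infty\le n^{-\nu/2+\epsilon}\|f\|_{C^s}. \tag{25}$$

*If also $\|TQ\|_{C^s}\le C(1+\|Q\|_\infty)$ for all continuous $Q$, then for large $n$ the restricted iteration (3) satisfies $\limsup_t\|Q_t-Q^*\|_\infty=O(n^{-\nu/2+\epsilon})$ from every continuous initial critic.*

*Proof.* Put $\lambda_0=n^{-\nu}$ and $W=n^\tau$, where $\tau=\min\{\nu,\mu,\epsilon,1\}/3$. Take $s$ large in terms of these exponents; constants may now depend on $s$. Normalize $\|f\|_{C^s}=1$, and put $B=\|f\|_\infty$ and $m=Q_\theta[f(X)]$. If $B\le n^{-\nu-1}$, then $\|m\|_\infty\le B\sqrt{n/\lambda_0}$ proves (25). So assume $B>n^{-\nu-1}$.

Extend $f$ to a function supported in $[-2,2]$, increasing its supremum and $C^s$ norms by at most a constant factor. Truncate its Fourier transform at frequency $W$ to obtain $g$. Then $\|f-g\|_\infty\le CW^{1-s}$. For $a_1=W^2$, Plancherel's theorem in (4) gives $\|g\|_{a_1}^2\le CWB^2$. At $\theta_1=(a_1,\lambda_0)$, the ridge regression form of $N$ gives

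$$N\le\|g\|_{a_1}^2+|f(X)-g(X)|^2/\lambda_0\le CWB^2.$$

By (9), all but $j=\lceil2e^2a_1\rceil$ eigenvalues of $K_{a_1}$ are at most $ne^{-j}$. The others are at most $n$, and $j\log n=o(n)$. So $G(\theta_1)\le2\lambda_0$.

A near-optimal $\theta$ therefore has $J\le C\lambda_0WB^2$. Since $G\ge\lambda_0$, (7) gives

$$\|m\|_a^2\le CWB^2,\qquad|m(X)-f(X)|\le CB\sqrt{\lambda_0W}=o(B).$$

Landau's inequality gives $\|f'\|_\infty\le CB^{1-1/s}\le CBW$. Thus $|f|\ge B/2$ on an interval of length $c/W$. That interval contains at least $c\min\{\sqrt a,n^\mu\}/W-1$ samples spaced at least $a^{-1/2}$ apart. Their Gram matrix has bounded norm, and $|m|\ge B/4$ at each of them. Their number is therefore at most $C\|m\|_a^2/B^2\le CW$. It follows that $\sqrt a\le CW^2$.

By (5), $\|m^{(s)}\|_\infty\le CW^{2s+1}$. Interpolate $m-f$ locally at $s$ samples with spacing comparable to $n^{-\mu}$. This gives

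$$\|m-f\|_\infty\le C\sqrt{\lambda_0W}+CW(n^{-\mu}W^2)^s,$$

which proves (25) for large $s$.

For the iteration, $e_t=\|Q_t-Q^*\|_\infty$ satisfies $e_{t+1}\le\beta e_t+Cn^{-\nu/2+\epsilon}(1+\|Q^*\|_\infty+e_t)$. The last claim follows. ∎

The reset plant of Theorem 10 satisfies the smoothness condition on $T$. On the same polynomially dense sample sets, the same problem therefore diverges without the floor and converges with it.

## 5. Conclusions and Future Work

On an interval, no predetermined sequence of sample sets makes a Gaussian-kernel critic with unrestricted evidence maximization converge for all smooth value functions. Samples that leave polynomials uncontrolled fail in the flat limit. Samples that control them fail because of their own crowding at the endpoints. Learning the noise variance prevents neither failure. A polynomial floor on the noise-to-signal ratio prevents both for smooth problems on polynomially dense sets.

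Several questions remain. The constants in Theorem 2 are very small, so the proof does not indicate the sample size at which the effect becomes visible. In several dimensions, only product sets with the interpolating model are covered. Finally, it is open whether refinement guided by the learned values, as proposed in [4], can give convergence without a floor.
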